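# How Many Co-Rankings Can MultiRank Have? The Exact Maximum Number of Regular Solutions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MultiRank scores the $m$ objects and $n$ relations of a data set by solving a pair of tensor equations. Ng, Li and Ye proved uniqueness under a condition on a Jacobian matrix, and asked which properties of the data imply it. We determine how far uniqueness can fail. For all $m,n\ge2$, the maximum number of regular solutions (those at which 1 is not an eigenvalue of the Jacobian) is exactly
$$N(m,n)=\sum_{k=0}^{n-1}2^k\binom{m-1}{k}.$$
For almost every positive tensor all solutions are regular. The maximum is attained by undirected data with positive integer weights, self-links included. In the same examples at least $\sum_{k<n}\binom{m-1}{k}$ solutions attract the MultiRank algorithm.

**Keywords:** Ranking, multi-relational data, transition probability tensors, multiple solutions, mixed volume

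## 1. INTRODUCTION

Ranking the nodes of a network by a stationary distribution is a basic tool of information retrieval. With one relation and a strongly connected network, this distribution is unique. MultiRank [11] extends the idea to several relations. From one data tensor it forms two transition probability tensors, one for objects and one for relations, and lets the two score vectors reinforce each other.

The resulting equations are nonlinear. Theorem 3 of [11] gives uniqueness for irreducible data if 1 is nowhere an eigenvalue of the Jacobian. In their experiments, the authors obtained the same scores from every initial vector they tried. They conjectured that the hypothesis holds for irreducible tensors with some additional properties.

In this paper we ask how many solutions there can be. Three restrictions make the question differ from ordinary root counting. The coefficients are nonnegative, only probability vectors count as solutions, and the two transition tensors must be normalizations of the *same* data. We show that these restrictions do not lower the natural algebraic bound, even for undirected data.

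Our contributions, for all $m,n\geq2$, are as follows.

(i) Every nonnegative tensor has at most $N(m,n)$ regular solutions (Theorem 1).

(ii) Some tensor with positive integer entries and symmetric slices has exactly $N(m,n)$ solutions, all regular (Theorem 2). Thus the maximum is $2m-1$ for two relations, is asymptotic to $(2m)^{n-1}/(n-1)!$ for fixed $n$, and is $3^{m-1}$ for $n\ge m$.

(iii) For this tensor, at least
$$S(m,n)=\sum_{k=0}^{n-1}\binom{m-1}{k}$$
solutions attract the MultiRank algorithm. Both (ii) and (iii) survive small perturbations of the data.

In particular, positivity and symmetry together cannot serve as the additional properties sought in [11].

Section 2 fixes notation. Section 3 describes the construction, and Section 4 contains the proofs. Section 5 discusses earlier work, Section 6 gives a small example, and Section 7 lists open questions.

## 2. PRELIMINARY

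Let $\mathcal A=(a_{ikl})$ be a nonnegative $m\times m\times n$ tensor, where $a_{ikl}$ is the weight of the link from object $k$ to object $i$ in relation $l$. It is *undirected* if $a_{ikl}=a_{kil}$. Following [11], set
$$o_{ikl}=\frac{a_{ikl}}{\sum_{i'}a_{i'kl}},\qquad r_{ikl}=\frac{a_{ikl}}{\sum_{l'}a_{ikl'}},$$
using $1/m$ or $1/n$ when a denominator vanishes. Put
$$(\mathcal O\mathbf{xy})_i=\sum_{k,l}o_{ikl}x_ky_l,\qquad(\mathcal R\mathbf x^2)_l=\sum_{i,k}r_{ikl}x_ix_k .$$
Let $\Omega_m$ be the set of probability vectors of length $m$. A *solution* is a fixed point in $\Omega_m\times\Omega_n$ of
$$T(\mathbf x,\mathbf y)=(\mathcal O\mathbf{xy},\ \mathcal R\mathbf x^2).$$
If $\mathcal A$ is positive, every solution is positive.

Solutions correspond to fixed points in $\Omega_m$ of the homogeneous cubic map $g(\mathbf x)=\mathcal O\mathbf x(\mathcal R\mathbf x^2)$. The MultiRank algorithm computes $\mathbf x_1=\mathcal O\mathbf x_0\mathbf y_0$ and then iterates $g$. Write $\Lambda=\{\mathbf v\in\mathbb R^m:\sum_i v_i=0\}$. For $\mathbf x\in\Omega_m$ we have $\mathbf 1^TDg(\mathbf x)=3\cdot\mathbf 1^T$, so $Dg(\mathbf x)$ preserves $\Lambda$.

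**DEFINITION 1.** *A solution is* regular *if 1 is not an eigenvalue of $DT$ there. It is* attracting *if $Dg|_\Lambda$ has spectral radius less than 1 there.*

Regularity is the condition of [11, Theorem 3], imposed only at the solution. The algorithm converges to an attracting solution from all nearby initial vectors.

There are two equivalent forms of regularity. First, a Schur complement gives $\det(I-DT)=\det(I-Dg)$. Hence a solution is regular if and only if 1 is not an eigenvalue of $Dg|_\Lambda$. Second, $DT$ acts on the pair of coordinate sums by $\left(\begin{smallmatrix}1&1\\2&0\end{smallmatrix}\right)$, whose eigenvalues are $2$ and $-1$. Hence a solution is regular if and only if $I-DT$ is invertible on the tangent space of $\Omega_m\times\Omega_n$.

**LEMMA 1.** *For almost every positive tensor, and for almost every positive undirected tensor, all solutions are regular.*

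PROOF. Multiply $a_{ikl}$ by $e^{\sigma_i+\sigma_k+\tau_l}$. This preserves both classes of tensors. The vector $\sigma$ affects only $\mathcal O$, and $\tau$ affects only $\mathcal R$. At $\sigma=0$, the derivative of $\mathcal O\mathbf{xy}$ in $\sigma$ is
$$\sum_{k,l}x_ky_l\big(\operatorname{diag}(o_{\cdot kl})-o_{\cdot kl}\,o_{\cdot kl}^T\big).$$
This matrix is positive semidefinite with kernel $\mathbb R\mathbf 1$, so its range is $\Lambda$. In the same way, the derivative of $\mathcal R\mathbf x^2$ in $\tau$ maps onto the vectors with sum zero.

Thus $(\mathcal A,\mathbf x,\mathbf y)\mapsto T(\mathbf x,\mathbf y)-(\mathbf x,\mathbf y)$ is a submersion into the tangent space, for $(\mathbf x,\mathbf y)$ in the interior. The parametric form of Sard's theorem gives the claim. □

We also use Bernstein's theorem [2]: $d$ polynomials in $d$ variables whose exponent vectors lie in lattice polytopes $P_1,\dots,P_d$ have at most $\mathrm{MV}(P_1,\dots,P_d)$ isolated common zeros in $(\mathbb C\setminus\{0\})^d$. The mixed volume MV is normalized to be 1 on $d$ copies of the standard simplex. It is multilinear and monotone, and a linear map multiplies it by the absolute value of the determinant.

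## 3. THE PROPOSED CONSTRUCTION

It will suffice to treat $m\ge n$. We divide the objects into a *core*, which is a path, and *leaves*. The score of relation $j$ will be essentially the square of the score of leaf $j$. The core reacts to the relation scores and feeds back into the leaves.

If $m>n$, put $L=m-n-1$. The first $L+1$ objects are called core $0,\dots,$ core $L$, and object $m-n+j$ is called leaf $j$, for $1\le j\le n$. If $m=n$, put $L=0$. Then object 1 is core 0, and object $j$ is leaf $j$, for $2\le j\le n$.

For $\xi\in\mathbb R^m$, write $z_0,\dots,z_L$ for the core coordinates and $s_j=\xi_{m-n+j}$ for $1\le j\le n$. When $m=n$ this means $s_1=z_0$.

The construction has positive parameters $\nu,t,\eta,\varepsilon,\rho,\delta$, chosen in this order. The parameter $t$ is large and the others are small.

### 3.1 The Rates

For $\mathbf y\in\mathbb R^n$ put $p(\tau)=\sum_l y_lt^{l\tau}$, and define linear forms
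$$\ell_j(\mathbf y)=\sum_l\ell_{jl}y_l=\begin{cases}p(\nu)+t^{(n+1)\nu}y_j,&m>n,\\ (y_1+y_j)/3,&m=n.\end{cases}$$
The rate $\kappa_l(i,k)$ from object $k$ to object $i\ne k$ in relation $l$ is given by the following table. All other rates are zero.

| from | to | rate in relation $l$ |
|---|---|---|
| core $b-1$ | core $b$ | $t^{l(4b-3)}$ |
| core $b$ | core $b-1$ | $t^{l(4b-1)}$ |
| core $b$ | leaf $j$ | $\eta t^{2bj}$ if $l=j$, otherwise $0$ |
| leaf $j$ | core $b$ | $\eta\ell_{jl}/(L+1)$ |

The net flow into object $i$ is
$$G_i(\xi,\mathbf y)=\sum_ly_l\sum_{k\ne i}\big(\kappa_l(i,k)\xi_k-\kappa_l(k,i)\xi_i\big),$$
and $\sum_iG_i=0$. Put $E_b=z_{b-1}p(4b-3)-z_bp(4b-1)$ for $1\le b\le L$, and $E_0=E_{L+1}=0$. Then
$$G_{\text{core }b}=E_b-E_{b+1}+O(\eta),\qquad G_{\text{leaf }j}=\eta\Big(y_j\sum_{b}t^{2bj}z_b-s_j\ell_j(\mathbf y)\Big).\tag{1}$$

### 3.2 The Limiting Tensors

Let $\operatorname{rel}(i)=\max\{1,\,i-m+n\}$. Define transition probability tensors $\mathcal O^0,\mathcal R^0$ by
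$$o^0_{ikl}=\rho\,\varepsilon^{k+2(m-n+l)}\kappa_l(i,k)\quad(i\ne k),\qquad r^0_{ikl}=\begin{cases}1,&l=\operatorname{rel}(\max\{i,k\}),\\0,&\text{otherwise}.\end{cases}$$
The entries $o^0_{kkl}$ are fixed by $\sum_io^0_{ikl}=1$, and $\rho$ is small enough that they exceed $1/2$. Lemma 5 will show that this pair is a limit of pairs coming from undirected data.

Substitute $x_i=\varepsilon^{-i}\xi_i$. Then $(\mathcal R^0\mathbf x^2)_l=\varepsilon^{-2(m-n+l)}Y_l$, where
$$Y_1=\Big(\sum_{i\le m-n+1}\varepsilon^{m-n+1-i}\xi_i\Big)^2,\qquad Y_l=s_l\Big(s_l+2\sum_{i<m-n+l}\varepsilon^{m-n+l-i}\xi_i\Big)\quad(l\ge2).$$
At $\varepsilon=0$ we have $Y_l=s_l^2$ for every $l$. The cubic map of $(\mathcal O^0,\mathcal R^0)$ is
$$g^0(\mathbf x)=\Big(\sum_ix_i\Big)^2\mathbf x+\rho f(\mathbf x),\qquad f(\mathbf x)=G(\xi,Y).\tag{2}$$
Its fixed points in $\Omega_m$ are therefore the normalized nonnegative zeros of $G(\xi,Y)$.

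### 3.3 The Reduced System

Let $m>n$, $z_0=1$ and $\eta=\varepsilon=0$. The core equations say that all $E_b$ vanish, so $z_b=Z_b$, where
$$Z_b=\prod_{c=1}^b\frac{p(4c-3)}{p(4c-1)}.$$
Put $F_j=\sum_{b=0}^Lt^{2bj}Z_b$. The leaf equations, divided by $\eta$ before passing to the limit, become
$$s_j^2F_j=s_j\ell_j\quad(1\le j\le n),\qquad\text{evaluated at }\mathbf y=(s_1^2,\dots,s_n^2).\tag{3}$$
We shall find a nonnegative solution of (3) for each of the following combinatorial objects.

**DEFINITION 2.** *A* pattern *$(J,\gamma,H)$ consists of:*

- *a nonempty set $J\subseteq\{1,\dots,n\}$;*
- *a nondecreasing labelling $\gamma:J\to\{0,\dots,2L\}$ with $\gamma_{\min J}=0$ that uses each odd label at most once;*
- *a nonempty subset $H$ of $J_0=\{j\in J:\gamma_j=0\}$.*

*The pattern is* special *if $H=J_0$ and no positive even label is used.*

## 4. THEORETICAL ANALYSIS

We first prove the upper bound. We then count the patterns, solve the reduced system, and transfer its solutions to actual data.

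### 4.1 The Upper Bound

**THEOREM 1.** *For $m,n\ge2$, every nonnegative $m\times m\times n$ tensor has at most $N(m,n)$ regular solutions.*

PROOF. Eliminate $x_m$ and $y_n$ using the normalizations, and drop the last equation of each group. Regular solutions are nonsingular zeros of the resulting square system. After a translation of the variables, all their coordinates are nonzero.

Let $\Delta$ be the standard simplex in $\mathbb R^{m-1}\times\mathbb R^{n-1}$, and let $\Delta_x,\Delta_y$ be the standard simplices of the two factors. The $m-1$ object equations have exponents in $\Delta_x+\Delta_y$. The $n-1$ relation equations have exponents in $Q=\operatorname{conv}(2\Delta_x\cup\Delta_y)$. With brackets denoting repetition, Bernstein's bound is
$$\sum_{k}\binom{m-1}{k}\mathrm{MV}\big(\Delta_x[m-1-k],\Delta_y[k],Q[n-1]\big).$$
The terms with $k\ge n$ vanish because $\dim\Delta_y=n-1$. Doubling the $x$ coordinates has determinant $2^{m-1}$ and sends $\frac12\Delta_x,\Delta_y,\Delta$ to $\Delta_x,\Delta_y,Q$. So the $k$th mixed volume equals
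$$2^k\,\mathrm{MV}\big(\Delta_x[m-1-k],\Delta_y[k],\Delta[n-1]\big),$$
which is at most $2^k$ by monotonicity. □

### 4.2 Solutions of the Reduced System

In this subsection $m>n$.

**LEMMA 2.** *There are $N(m,n)$ patterns, and $S(m,n)$ of them are special.*

PROOF. For a given $J$, the number of choices of $(\gamma,H)$ is the coefficient of $X^{|J|}$ in
$$\sum_{r\ge1}(2^r-1)X^r\Big(\frac{1+X}{1-X}\Big)^L=\frac{X}{(1-X)(1-2X)}\Big(\frac{1+X}{1-X}\Big)^L.$$
For special patterns the series is $X(1+X)^L/(1-X)$. To sum over $J$, use $\sum_n\binom nhq^n=(1-q)^{-1}X^h$ with $X=q/(1-q)$. Since $L+1=m-n$, the two counts are the coefficients of $q^{n-1}$ in
$$\frac1{(1-2q)^{m-n}(1-3q)}\qquad\text{and}\qquad\frac1{(1-q)^{m-n}(1-2q)}.$$
The first coefficient counts words of length $m-1$ over $\{0,1,2\}$ with at least $m-n$ zeros: cut such a word after each of its first $m-n$ zeros. These are the words with at most $n-1$ nonzero letters, so there are $N(m,n)$. Words over $\{0,1\}$ give the second count. □

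For vectors $\mathbf s\ge0$ with support $J$, system (3) is equivalent to
$$\Psi_j:=\log(s_jF_j/\ell_j)=0\qquad(j\in J).$$
Let $W=(\partial\Psi_j/\partial\log s_l)_{j,l\in J}$.

**LEMMA 3.** *Fix a sufficiently small $\nu>0$. For large $t$, each pattern $(J,\gamma,H)$ yields a nonnegative solution of (3) with support $J$ at which $W$ is invertible. Different patterns yield different solutions. For a special pattern, $W\to-I$ as $t\to\infty$.*

PROOF. Let $j^-$ denote the predecessor of $j$ in $J$. Define integers $u_j$, $j\in J$, by
$$u_{\min J}=0,\qquad u_j=u_{j^-}-\gamma_j(j-j^-).$$
We look for a solution with
$$s_j=t^{u_j}e^{\omega_j},\qquad\omega_j=v_j\log t+w_j\qquad(j\in J).$$
Here $\mathbf v=O(\nu)$ is a vector chosen below, independent of $t$, and $\mathbf w$ is the unknown. Write $P\sim P'$ if $\log(P/P')$ and its first derivatives in $\mathbf w$ tend to zero as $t\to\infty$, uniformly for bounded $\mathbf w$. A positive sum of monomials in $\mathbf s$ is equivalent in this sense to its term with the largest power of $t$, provided that term is unique.

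*Step 1: the sums $p(\tau)$.* We have
$$(2u_j+j\tau)-(2u_{j^-}+j^-\tau)=(j-j^-)(\tau-2\gamma_j).$$
Thus, for a positive odd integer $\tau\le4L-1$ and small $\nu$, the dominant term of $p(\tau)$ belongs to the last $j\in J$ with $2\gamma_j<\tau$. Call this index $\alpha_c$ for $\tau=4c-3$, and $\beta_c$ for $\tau=4c-1$.

If the label $2c-1$ is unused, then $\alpha_c=\beta_c$. Otherwise $\beta_c$ carries that label and $\alpha_c=\beta_c^-$. In both cases $u_{\alpha_c}-u_{\beta_c}=(2c-1)(\beta_c-\alpha_c)$. Therefore the ratio of term $c$ to term $c-1$ in $F_j$ is
$$t^{2j}\frac{p(4c-3)}{p(4c-1)}\sim t^{2j-\alpha_c-\beta_c}\,e^{2(\omega_{\alpha_c}-\omega_{\beta_c})}.\tag{4}$$

*Step 2: the sums $F_j$.* Let $j\in J$. The integers $2j-\alpha_c-\beta_c$ do not increase with $c$. Such an integer vanishes only if $\alpha_c=\beta_c=j$, and then the right side of (4) is 1. Hence, for small $\nu$, $F_j$ is equivalent to a positive integer $C_j$ times the product of the ratios (4) with $2j-\alpha_c-\beta_c>0$.

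Let $e_j=\sum_c\max\{0,\,2j-\alpha_c-\beta_c\}$, so that $e_{\min J}=0$. The contribution of $c$ to $e_j-e_{j^-}$ is

- $2(j-j^-)$ if $2c-1<\gamma_j$, because then $\beta_c\le j^-$;
- $j-j^-$ if $2c-1=\gamma_j$, because then $\alpha_c=j^-$ and $\beta_c=j$;
- $0$ if $2c-1>\gamma_j$, because then $\alpha_c\ge j$.

The contributions add up to $\gamma_j(j-j^-)$. Thus $e_j=-u_j$, and
$$s_jF_j\sim C_j\,e^{(B\omega)_j},\qquad(B\omega)_j=\omega_j+2\sum_{\substack{l\in J,\ l\le j\\ \gamma_l\text{ odd}}}(\omega_{l^-}-\omega_l).\tag{5}$$
The matrix $B$ is triangular with diagonal entries $\pm1$, and $(B\omega)_j=\omega_j$ for $j\in J_0$.

*Step 3: the forms $\ell_j$.* Let $h=\max H$ and define
$$(W^\infty\omega)_j=\begin{cases}(B\omega)_j-2\omega_j=-\omega_j,&j\in H,\\(B\omega)_j-2\omega_h,&j\in J\setminus H.\end{cases}$$
If $W^\infty\omega=0$, then $\omega$ vanishes on $H$, so $B\omega=0$ and $\omega=0$. Hence $W^\infty$ is invertible. Choose $\mathbf v$ by
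$$(W^\infty\mathbf v)_j=(n+1)\nu\quad(j\in H),\qquad(W^\infty\mathbf v)_j=h\nu\quad(j\in J\setminus H).$$
Then $\mathbf v=O(\nu)$, and
$$v_j=-(n+1)\nu\quad(j\in H),\qquad v_j=-(2n+2-h)\nu\quad(j\in J_0\setminus H).\tag{6}$$

We compare the powers of $t$ in $\ell_j$. Indices outside $J_0$ have $u_l\le-1$ and are negligible. In $p(\nu)$, the term with index $l$ has exponent $(l-2n-2)\nu$ if $l\in H$, and $(l+2h-4n-4)\nu$ if $l\in J_0\setminus H$. The unique largest exponent is $(h-2n-2)\nu$, at $l=h$.

The remaining term $t^{(n+1)\nu}y_j$ has the larger exponent $-(n+1)\nu$ if $j\in H$. It has the smaller exponent $(2h-3n-3)\nu$ if $j\in J_0\setminus H$. Consequently
$$\ell_j\sim t^{(n+1)\nu}e^{2\omega_j}\quad(j\in H),\qquad\ell_j\sim t^{h\nu}e^{2\omega_h}\quad(j\in J\setminus H).\tag{7}$$

*Step 4: conclusion.* By (5), (7) and the choice of $\mathbf v$,
$$\Psi_j\longrightarrow\log C_j+(W^\infty\mathbf w)_j$$
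in $C^1$ on bounded sets. The limit is an invertible affine map. So for large $t$ the map $\Psi$ has a zero with $\mathbf w$ bounded, and $W\to W^\infty$ there.

The solution satisfies $\log_ts_j\to u_j+v_j$. For small $\nu$ these limits determine the integers $u_j$, hence $\gamma$, and by (6) they determine $H$. Different patterns therefore give different solutions.

For a special pattern and $j\notin J_0$, the sum in (5) telescopes to $\omega_h-\omega_j$. This gives $W^\infty=-I$. □

### 4.3 Fixed Points of the Limiting Map

**LEMMA 4.** *Let $m\ge n\ge2$. For suitable parameters, $g^0$ has $N(m,n)$ distinct fixed points $\mathbf x\in\Omega_m$ with the following properties.*

*(a) 1 is not an eigenvalue of $Dg^0(\mathbf x)|_\Lambda$.*

*(b) If $x_i=0$, then row $i$ of $Dg^0(\mathbf x)$ is zero except for a diagonal entry in $[0,1)$.*

*At $S(m,n)$ of these points, $Dg^0|_\Lambda$ has spectral radius less than 1.*

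PROOF. *Existence.* In the system $G(\xi,Y)=0$, fix $z_0=1$, drop the redundant equation of core 0, and divide the leaf equations by $\eta$. The resulting square system is polynomial in $\xi,\eta,\varepsilon$. We first examine it at $\eta=\varepsilon=0$.

If $m>n$, the core equations have an invertible Jacobian in $z_1,\dots,z_L$, and eliminating these variables gives (3). Lemmas 2 and 3 provide $N(m,n)$ solutions. In the Jacobian of (3), a row $j\notin J$ has the single nonzero entry $-\ell_j$, on the diagonal. The block indexed by $J$ is $W$, up to positive row and column factors. So these solutions are nonsingular.

If $m=n$, the equations are $3s_j^2=s_j(1+s_j^2)$ for $2\le j\le n$. Each has the simple roots $0$ and $(3\pm\sqrt5)/2$, which gives $3^{m-1}=N(m,m)$ nonsingular solutions. In this case let $J$ be the set of leaves with $s_j>0$.

By the implicit function theorem, all these solutions persist for small $\eta,\varepsilon$. Let $I_0$ be the set of leaves $j\ge2$ outside $J$. The equation of such a leaf is divisible by $s_j$. Applying the theorem also on the subspace where these coordinates vanish shows that they remain zero. If $m>n$ and $1\notin J$, the equation $s_1\ell_1=Y_1\sum_bt^{2b}z_b$ gives $s_1\ge0$, since $Y_1$ is a square. For $\varepsilon>0$ it follows that $Y_1>0$, and so $s_1>0$.

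Thus the perturbed solutions are nonnegative and vanish exactly on $I_0$. Because $z_0=1$, they normalize to distinct points of $\Omega_m$.

*Properties (a) and (b).* Let $M$ be the $m\times m$ Jacobian of $\xi\mapsto G(\xi,Y(\xi))$ at such a solution. We have $M\xi=0$ by homogeneity, and $M$ has rank $m-1$ by the above. At the normalized point $\mathbf x$, the matrix $Df$ is a positive multiple of $M\operatorname{diag}(\varepsilon^i)$. Its range lies in $\Lambda$, and its kernel is spanned by $\mathbf x\notin\Lambda$. So it is invertible on $\Lambda$. By (2),
$$Dg^0|_\Lambda=I+\rho\,Df|_\Lambda,\tag{8}$$
which proves (a). The row of $M$ for a leaf $j\in I_0$ has the single nonzero entry $\eta(O(\varepsilon)-\ell_j)<0$, on the diagonal. This proves (b) for small $\rho$.

*Attraction.* If $m>n$, take the solutions of the special patterns. If $m=n$, take the $2^{m-1}$ solutions that use only the roots $0$ and $(3+\sqrt5)/2$. In both cases there are $S(m,n)$ of them.

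Let $V=\{i_1<\dots<i_d\}$ be the set of objects outside $I_0$. The matrix $M$ is block triangular, and the block of $I_0$ is a negative diagonal matrix. The block $M_V$ is singular because $M_V\xi_V=0$. We claim:

$(*)$ *For large $t$, small $\eta>0$ and $\varepsilon=0$, the leading principal minors $D_1,\dots,D_{d-1}$ of $-M_V$ are positive.*

Suppose first that $m=n$. For $j\in J$, the function $G_{\text{leaf }j}$ depends only on $z_0$ and $s_j$. Its derivative in $s_j$ is negative at the largest root, so by homogeneity its derivative in $z_0$ is positive. The columns of $M_V$ sum to zero. Hence $M_V$ is the generator of an irreducible Markov chain on a star, and all proper principal minors of $-M_V$ are positive.

Now let $m>n$. If $1\notin J$, the row of leaf 1 has only a negative diagonal entry. It contributes a positive factor to every minor containing it, so we delete this leaf. What remains is indexed by the core and $J$, and its columns sum to zero.

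Since $Y$ does not depend on $\mathbf z$ at $\varepsilon=0$, the core block of $-M$ has positive diagonal and is strictly diagonally dominant by columns. The strictness comes from the flow to the leaves. Its principal minors are therefore positive.

Each remaining minor in $(*)$ is indexed by the whole core and a proper subset $U$ of $J$. Add all its other rows to the row of core 0. That row becomes the sum of the rows $j\in J\setminus U$ of $+M$. So the minor is a sum of determinants, one for each $j\in J\setminus U$.

In each determinant, divide the rows coming from leaves by $\eta$, and let $\eta\to0$. The block of core $1,\dots,$ core $L$ has determinant $\prod_bp(4b-1)>0$. Taking its Schur complement amounts to substituting $z_b=z_0Z_b$. The row of $M/\eta$ for a leaf $l\in J$ then becomes the differential
$$s_l\ell_l\Big(dz_0+\sum_{k\in J}W_{lk}\,d\log s_k\Big).$$
Up to a positive factor, the determinant is thus
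$$\det\begin{pmatrix}1&W_{j,U}\\-\mathbf 1&-W_{U,U}\end{pmatrix}.$$
By Lemma 3 this tends to 1 as $t\to\infty$. Choosing first $t$ and then $\eta$ proves $(*)$.

Now let $\varepsilon\to0$. In the characteristic polynomial of $M_V\operatorname{diag}(\varepsilon^{i_1},\dots,\varepsilon^{i_d})$, the constant term is zero. For $r<d$, the coefficient of $\lambda^{d-r}$ is $\varepsilon^{i_1+\dots+i_r}(D_r+o(1))$, where $D_0=1$. Fix $1\le r<d$ and substitute $\lambda=\varepsilon^{i_r}\zeta$. After division by a power of $\varepsilon$, the polynomial tends to $\zeta^{d-r}(D_{r-1}\zeta+D_r)$. Hence there is an eigenvalue
$$\varepsilon^{i_r}\big(-D_r/D_{r-1}+o(1)\big).$$
These $d-1$ eigenvalues are distinct. Together with the block of $I_0$, they show that all $m-1$ eigenvalues of $Df|_\Lambda$ have negative real part. By (8), the spectral radius of $Dg^0|_\Lambda$ is less than 1 for small $\rho$. □

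### 4.4 Realization by Undirected Data

We next obtain both transition tensors from a single data tensor.

**LEMMA 5.** *The pair $(\mathcal O^0,\mathcal R^0)$ is a limit of pairs $(\mathcal O,\mathcal R)$ obtained from positive undirected tensors.*

PROOF. We may assume that all $\ell_{jl}$ are positive. Indeed, increasing them slightly changes $\mathcal O^0$ arbitrarily little and leaves $\mathcal R^0$ unchanged.

Put $\mu_1=1$ and $\mu_l=\delta$ for $l>1$. For a leaf $j$, put $\theta_{jj}=\mu_j$ and $\theta_{jl}=\delta^2$ for $l\ne j$. Define weights of objects,
$$\pi_l(\text{core }b)=\mu_lt^{-2bl},\qquad\pi_l(\text{leaf }j)=(L+1)\theta_{jl}/\ell_{jl},$$
and symmetric weights of pairs of distinct objects,
$$\varphi_l(\text{core }b-1,\text{core }b)=\mu_lt^{l(2b-1)},\qquad\varphi_l(\text{core }b,\text{leaf }j)=\eta\theta_{jl}.$$
For every other pair $i\ne k$, let $\varphi_l(i,k)$ be $\delta^3$ if $l=\operatorname{rel}(\max\{i,k\})$ and $\delta^4$ otherwise. Comparison with the table in Section 3.1 shows that, as $\delta\to0$,
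$$\varphi_l(i,k)/\pi_l(k)\longrightarrow\kappa_l(i,k)\qquad(i\ne k).$$

Set
$$a_{ikl}=\rho\,\varepsilon^{2(m-n+l)}\varphi_l(i,k)\quad(i\ne k),$$
and choose $a_{kkl}$ so that $\sum_ia_{ikl}=\varepsilon^{-k}\pi_l(k)$. This tensor is undirected, and $\mathcal O\to\mathcal O^0$. Since $o^0_{kkl}>1/2$, the entry $a_{kkl}$ is positive for small $\delta$ and has the same order in $\delta$ as $\pi_l(k)$.

Finally, fix $i,k$, possibly equal. Among the entries $a_{ik1},\dots,a_{ikn}$, the lowest power of $\delta$ occurs only at $l=\operatorname{rel}(\max\{i,k\})$. Hence $\mathcal R\to\mathcal R^0$. □

Combining Lemmas 4 and 5, we obtain the main result.

**THEOREM 2.** *For all $m,n\ge2$ there is an undirected $m\times m\times n$ tensor with positive integer entries that has exactly $N(m,n)$ solutions. All of them are regular, and at least $S(m,n)$ are attracting. Every sufficiently close tensor, undirected or not, has the same properties of its solutions.*

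PROOF. Let $m\ge n$. Take a positive undirected tensor from Lemma 5 whose cubic map $g$ is close to $g^0$. By Lemma 4(a) and the implicit function theorem, each of the $N(m,n)$ fixed points $\mathbf x^0$ has a nearby fixed point $\mathbf x$ of $g$ on the hyperplane $\sum_ix_i=1$. The eigenvalue conditions persist.

We must check that $\mathbf x\ge0$. Only coordinates in $I_0$, the zero set of $\mathbf x^0$, can be negative. Let $\mathbf x^+$ be the positive part of $\mathbf x$. By Lemma 4(b), there is $\theta<1$ such that $\sum_k|\partial g_i/\partial x_k|\le\theta$ near $\mathbf x^0$ for all $i\in I_0$. Since $g(\mathbf x^+)\ge0$,
$$-x_i=-g_i(\mathbf x)\le g_i(\mathbf x^+)-g_i(\mathbf x)\le\theta\|\mathbf x^+-\mathbf x\|_\infty\qquad(i\in I_0).$$
Thus $\|\mathbf x^+-\mathbf x\|_\infty\le\theta\|\mathbf x^+-\mathbf x\|_\infty$, and $\mathbf x=\mathbf x^+$. The tensor therefore has at least $N(m,n)$ regular solutions, at least $S(m,n)$ of them attracting.

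If $n>m$, start from the example with $m$ relations, and replace one slice by $n-m+1$ equal slices with the same sum. This does not change $g$. Since $N(m,n)=N(m,m)$ and $S(m,n)=S(m,m)$, the same conclusion holds.

The solutions found are positive and regular, so they persist under small changes of the tensor. By Lemma 1, a small undirected change makes all solutions regular. Theorem 1 then shows that there are exactly $N(m,n)$. By compactness of $\Omega_m\times\Omega_n$, all solutions remain regular for nearby tensors, so the same counts hold throughout a neighborhood. Choose a rational undirected tensor in this neighborhood and clear denominators, which changes neither $\mathcal O$ nor $\mathcal R$. □

## 5. RELATED WORK

The closest work is [11], which proves existence, positivity and conditional uniqueness. For the one-vector equation of a higher-order Markov chain, Li and Ng [9] gave sufficient conditions for uniqueness, and Chang and Zhang [3] showed that uniqueness can fail. Gleich, Lim and Yu [6] found several solutions for multilinear PageRank. Li and Zhang [8] studied chains with continua of stationary vectors. In those models the transition tensor can be chosen freely, whereas $\mathcal O$ and $\mathcal R$ must be normalizations of one tensor.

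Akian, Gaubert and Ninove [1] showed that feedback between a ranking and a random surfer can produce several self-validating rankings, in a model with a temperature parameter. Tudisco, Arrigo and Gautier [13] obtained a unique co-ranking of nodes and layers by introducing exponents into related equations. These works do not determine the maximum number of solutions, and we know of no earlier count for MultiRank.

Our theorem is analogous to that of McKelvey and McLennan [10], who showed that the Bernstein bound is attained by regular totally mixed Nash equilibria. Friedland and Ottaviani [5] counted the complex singular vector tuples of a generic tensor. The upper bound here is a standard application of [2], and the substance lies in attaining it.

Two tools in the lower bound are borrowed. Locating positive roots through dominant powers of a parameter is Viro's method; see Sturmfels [12] for systems of equations. Obtaining stability from leading principal minors by separating time scales is due to Fisher and Fuller [4]. The uniqueness criterion that motivates our notion of regularity is Kellogg's [7].

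## 6. EXAMPLES

Table 1 lists some values of the two counts.

| | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|
| $m=2$ | 3 (2) | 3 (2) | 3 (2) | 3 (2) |
| $m=3$ | 5 (3) | 9 (4) | 9 (4) | 9 (4) |
| $m=5$ | 9 (5) | 33 (11) | 65 (15) | 81 (16) |
| $m=10$ | 19 (10) | 163 (46) | 835 (130) | 2851 (256) |

**Table 1: The maximum $N(m,n)$, with $S(m,n)$ in parentheses.**

The smallest case can be checked by hand. Take the two slices
$$\begin{pmatrix}10^4&20\\20&100\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&10^4\end{pmatrix}.$$
The cubic polynomial $g_2(1-u,u)-u$ takes the approximate values $0.002$, $-0.008$, $0.018$ and $-0.002$ at $u=0$, $0.2$, $0.7$ and $1$. So there are exactly three solutions. One gives object 2 a score below $0.2$, and another gives it a score above $0.7$. The same undirected data thus support both orders of the two objects.

## 7. CONCLUDING REMARKS

We have shown that the maximum number of regular MultiRank solutions is $N(m,n)$, and that positive undirected data attain it. Three questions remain.

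(i) Our examples have heavy self-links and weights of very different sizes. The data in the experiments of [11] are sparse and have no self-links, and we make no claim of non-uniqueness for them. What is the maximum when self-links are forbidden?

(ii) The number $S(m,n)$ is only a lower bound for the maximum number of attracting solutions. Is it the maximum?

(iii) Bernstein's theorem also bounds the number of regular solutions of the $(p,q)$th order models proposed in [11]. Is that bound attained by tensors built from a single data set?
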